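\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conditionA}{Condition A}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Peff}{P_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Resolution Limit for Variational Community Detection\\ with Heterogeneous Block Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heterogeneous block covariance model (HBCM) of Li, Zhao, Pan and Hao clusters $P$ features from $N$ samples by maximizing a variational objective. Its labels are identifiable once every community has three features, but its consistency theory requires communities of size proportional to $P$. We determine how far this requirement can be relaxed for the global maximizer of the objective. We assume a fixed number of communities, signal-to-noise ratios bounded above and below, a well-conditioned community correlation matrix, and $\log P=o(N)$. The critical share of the smallest community is of order $N^{-3}$, and we find its exact constant. Above the threshold the maximizer recovers every label, provided that each community has $\gg\log N$ features. Below it, provided that $P\gg N^3\log N$, the maximizer fits two factors to one large community and misses another factor. If moreover $P\ge N^6$, its soft misclassification rate stays bounded away from zero, although a simple rule recovers all labels. The cause is one degree of freedom lost in each feature-specific variance. Dividing by $N-1$ instead of $N$ gives exact recovery down to a share of $\exp(-N^{1/100})$, for communities with $\gg\log(NP)$ features.
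\end{abstract}

\section{Introduction}

Feature clustering groups the columns of a data matrix according to their covariances. The groups of interest can differ greatly in size: a few co-regulated genes may sit beside modules with thousands of members. A basic question about a clustering method is therefore how small a group it can find.

\citet{li2024} proposed the heterogeneous block covariance model (HBCM) for this task. Each feature is a multiple of the latent factor of its community plus noise, and has its own loading and its own noise variance. The model extends the $G$-block model of \citet{bunea2020} and is fitted by a variational expectation-maximization (EM) algorithm. The two main theorems of \citet{li2024} treat community sizes very differently. Their Theorem 1 shows that the labels are identifiable when each community has three features. Their Theorem 2 shows, for a simplified version of the variational objective, that the soft misclassification rate vanishes when $\log P=o(N)$ and each community holds a fixed fraction of the features.

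Lack of information does not explain this gap. A comparison of rows of the sample correlation matrix finds communities of bounded size \citep{bing2023}. One might therefore expect that the balance condition can be removed from the variational theory. We show that it can be relaxed to a share of order $N^{-3}$, and no further.

Our result is related to resolution limits in network analysis. Modularity merges small communities \citep{fortunato2007}, and so do description-length and evidence criteria \citep{peixoto2013,papamichalis2026}. Those limits arise when a criterion chooses among many communities. Here the number of communities is fixed and known, and the model is correctly specified. For the stochastic block model, spectrally initialized variational EM attains the optimal error exponent \citep{liu2026}. \citet{ghorbani2019} found an instability of mean-field inference in topic models at weak signal, whereas ours occurs when every feature is easy to classify.

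The mechanism combines two classical facts. Maximum likelihood underestimates a variance when a nuisance parameter is fitted to each unit \citep{neyman1948}, and the usual remedy is to correct the degrees of freedom \citep{patterson1971}. Also, a Gaussian mixture fitted with too small a variance gains by splitting a cluster \citep{rose1990}; see \citet{serov2026} for a recent study with a prescribed variance and equal weights. In the HBCM no variance is prescribed, and the deficit is produced by the heterogeneous parameters themselves. To our knowledge, the resulting resolution limit has not been identified before.

We make three contributions. Firstly, we prove exact recovery above an explicit threshold, when all communities have $\gg\log N$ features. The result applies to the objective that the variational EM algorithm actually ascends, with all of its parameters unconstrained. Secondly, we prove that the threshold is sharp, including its constant. Below it, the maximizer misses a latent factor when $P\gg N^3\log N$, and it is inconsistent in the metric of \citet{li2024} when $P\ge N^6$. Thirdly, we show that changing one divisor in the M-step gives an objective whose maximizer resolves shares smaller than every power of $1/N$, for communities with $\gg\log(NP)$ features.

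\section{Methodology}

\subsection{Model description}

Let $X_1,\dots,X_P\in\R^N$ be the columns of the data matrix, and let $c_j^*\in[K]$ be fixed labels. Under the HBCM,
\[
X_j=\lambda_j^*\alpha^*_{c_j^*}+\sigma_j^*\epsilon_j .
\]
Here $\alpha_1^*,\dots,\alpha_K^*$ are the columns of an $N\times K$ matrix with independent $\mathcal N(0,\Omega^*)$ rows, and the $\epsilon_j$ are independent $\mathcal N(0,I_N)$ vectors, independent of the factors. Write
\[
C_l=\{j:c_j^*=l\},\qquad P_l=|C_l|,\qquad m=\min_lP_l .
\]
Our results depend on the parameters through the signal-to-noise ratios and the community correlations,
\[
s_j=\lambda_j^{*2}\omega^*_{c_j^*c_j^*}/\sigma_j^{*2},\qquad \rho_{kl}=\omega^*_{kl}/\sqrt{\omega^*_{kk}\omega^*_{ll}} .
\]

\begin{conditionA}
The number $K\ge2$ is fixed, $m\ge3$, $N\to\infty$ and $\log P=o(N)$. For a constant $B$, every $s_j$ lies in $[1/B,B]$ and the smallest eigenvalue of $[\rho_{kl}]$ is at least $1/B$.
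\end{conditionA}

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. We write $\angle(x,y)\in[0,\pi/2]$ for the angle between the lines through $x$ and $y$, with value $\pi/2$ if either vector is zero. ``With high probability'' means with probability tending to one.

\subsection{Variational objective}

Let $q=[q_{jk}]$ be a matrix of label probabilities, let $q_2$ be a distribution for the factors $\alpha_1,\dots,\alpha_K\in\R^N$, and let $\Phi=\{\pi,\Omega,\lambda,\sigma^2\}$. For $n\in\{N-1,N\}$ define
\begin{equation}\label{eq:J}
J_n(q,q_2,\Phi)=\sum_{j=1}^P\sum_{k=1}^Kq_{jk}\left\{\log\frac{\pi_k}{q_{jk}}-\frac n2\log\sigma_j^2-\frac{\E_{q_2}|X_j-\lambda_j\alpha_k|^2}{2\sigma_j^2}\right\}-\KL\big(q_2\,\|\,\mathcal N(0,\Omega)^{\otimes N}\big).
\end{equation}
Up to a constant, $J_N$ is objective (4) of \citet{li2024}, and their Algorithm 1 is coordinate ascent on it. Coordinate ascent on $J_{N-1}$ is the same algorithm, except that the update of $\sigma_j^2$ divides by $N-1$.

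The supremum of $J_n$ need not be attained. We call any point with $J_n\ge\sup J_n-1$ a \emph{maximizer}; Lemma \ref{lem:reduce} shows that the supremum is finite with high probability. The \emph{fitted factors} are the vectors $\E_{\hat q_2}\alpha_k$, and the \emph{hard labels} are $\hat c_j=\arg\max_k\hat q_{jk}$.

\begin{definition}[Soft misclassification rate]
With the minimum taken over permutations $\varsigma$ of $[K]$, let
\[
\err(q)=\min_{\varsigma}\frac1P\sum_{j=1}^P\big(1-q_{j,\varsigma(c_j^*)}\big).
\]
\end{definition}

This is the loss in Theorem 2 of \citet{li2024}. That theorem concerns a simplified objective, in which $\sigma_j^2$ is omitted and $\lambda_j$ is replaced by a moment estimator. We study \eqref{eq:J} itself.

\section{Theory}

\subsection{Recoverability of Small Communities}

We first record that Condition A alone makes exact recovery easy. The proposition is a simple form of the parallel-row method of \citet{bing2023}, and we include it only as a benchmark. Let $\hat r_{jj'}=\ip{X_j}{X_{j'}}/(|X_j||X_{j'}|)$.

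\begin{proposition}\label{prop:easy}
Under Condition A, with high probability, distinct features $j,j'$ belong to the same community if and only if
\[
\max_{a,b\notin\{j,j'\}}|\hat r_{ja}\hat r_{j'b}-\hat r_{jb}\hat r_{j'a}|\le\{\log(NP)/N\}^{1/4}.
\]
\end{proposition}

\subsection{Asymptotic Properties}

Two quantities govern the variational maximizer. The first measures the reward for splitting a community, and the second the cost of freeing a label for that purpose.

\begin{definition}[Effective size and merging cost]
Let
\[
\Peff=\max_{l}\frac{(\sum_{j\in C_l}s_j)^2}{\sum_{j\in C_l}s_j^2}.
\]
Let $e_1^\circ,\dots,e_K^\circ\in\R^K$ be unit vectors with Gram matrix $[\rho_{kl}]$. For $0\le r<K$ put
\[
M_r=\min_{u_1,\dots,u_{K-r}\in\R^K}\ \sum_{j=1}^P\min_k\log\big\{1+s_j\sin^2\angle(e^\circ_{c_j^*},u_k)\big\},
\qquad M=\min_{1\le r<K}\frac{M_r}{r}.
\]
\end{definition}

Under Condition A, $\Peff\asymp P$ and $M\asymp m$. Indeed, omitting the line of the smallest community gives $M\le m\log(1+B)$. Conversely, any $K-1$ lines leave some $e_l^\circ$ at an angle bounded away from zero from all of them. The equation $\Peff=2N^3M$ therefore describes a share $m/P$ of order $N^{-3}$.

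\begin{theorem}[Above the limit]\label{thm:above}
Assume Condition A, $m/\log N\to\infty$, and
\[
\limsup\frac{\Peff}{2N^3M}<1 .
\]
There is a constant $C$ such that, with high probability, every maximizer of $J_N$ satisfies $\err(\hat q)\le C/(NP)$. In particular, all hard labels are correct up to a permutation.
\end{theorem}

\begin{theorem}[Below the limit]\label{thm:below}
Assume Condition A, $P/(N^3\log N)\to\infty$, and
\[
\liminf\frac{\Peff}{2N^3M}>1 .
\]
There is a constant $c>0$ such that, with high probability, every maximizer of $J_N$ has the following properties.
\begin{enumerate}
\item[(a)] Two fitted factors lie within angle $N^{-2/5}$ of the same true factor, whose community has at least $cP$ features. Another true factor makes an angle of at least $c$ with every fitted factor.
\item[(b)] If $P\ge N^6$, then $\err(\hat q)\ge c$.
\end{enumerate}
\end{theorem}

Part (b) says more than that a small community is lost, since such a community contributes only $O(N^{-3})$ to the loss. A constant fraction of the label mass of a large community is misplaced.

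The following heuristic explains the threshold; the proofs do not rely on it. After a loading is fitted, the residual of a feature lies in $N-1$ dimensions, but its squared length is divided by $N$. The standardized residual thus has variance about $1+1/N$ in each of these directions. Splitting the factor of community $l$ into two nearby copies adds a variance $s_jv$ in one direction, where $v$ measures their separation. This changes the objective by about
\[
\sum_{j\in C_l}\Big(\frac{s_jv}{2N}-\frac{s_j^2v^2}4\Big).
\]
The best choice of $v$ and $l$ gains $\Peff/(4N^2)$, while freeing a label costs $NM/2$.

The next theorem confirms that the lost degree of freedom is the cause.

\begin{theorem}[Corrected objective]\label{thm:fix}
Assume Condition A, $m/\log(NP)\to\infty$ and $m/P\ge\exp(-N^{1/100})$. There is a constant $C$ such that, with high probability, every maximizer of $J_{N-1}$ satisfies $\err(\hat q)\le C/(NP)$.
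\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{One large and one small community}

Let $K=2$, $m=o(P)$ and $s_j\equiv s$. The line attaining $M_1$ is within angle $o(1)$ of the line of the large community. Hence $M\sim m\log\{1+s(1-\rho_{12}^2)\}$, and the critical share is
\[
\frac mP\sim\frac1{2N^3\log\{1+s(1-\rho_{12}^2)\}} .
\]
For instance, take $\Omega^*=I_2$, $s=1$, $m=3$ and $P=N^6$. This model satisfies the identifiability condition and the dimension condition of \citet{li2024}. Proposition \ref{prop:easy} recovers it exactly, and even assigning all features to one label has loss $3/P$. By Theorem \ref{thm:below}, the loss of the variational maximizer is bounded away from zero.

\subsection{Loss of a community in the hard labels}

Theorem \ref{thm:below} concerns fitted factors and soft labels. In the next example the hard labels change at the same threshold.

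\begin{proposition}\label{prop:three}
Assume Condition A with $K=3$ and $P/(N^3\log N)\to\infty$. Let $s_j\equiv s$ and $\Omega^*$ be fixed, with $|\rho_{23}|>|\rho_{13}|$. Suppose $P_1/P\to2/3$ and $P_2/P\to1/3$, and put
\[
m_*=\frac{P}{3N^3\log\{1+s(1-\rho_{23}^2)\}} .
\]
If $\liminf P_3/m_*>1$, then with high probability every maximizer of $J_N$ has all hard labels correct. If $\limsup P_3/m_*<1$, then with high probability every maximizer of $J_N$ gives one and the same hard label to all features in $C_2\cup C_3$.
\end{proposition}

\section{Discussion}

We have located the point at which the consistency of the variational maximizer for the HBCM ends. Its size is reassuring: if $P=O(N^3\log N)$ and all communities have $\gg\log N$ features, no balance condition is needed. Over the full range $\log P=o(N)$, however, the balance condition can be weakened only to a share of order $N^{-3}$. The correction in Theorem \ref{thm:fix} adds no computational cost.

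Several questions remain. Firstly, our results are asymptotic and concern global maximizers, so they do not describe the iterates of the EM algorithm. Secondly, Theorem \ref{thm:above} does not cover communities with $O(\log N)$ features. Thirdly, we have not optimized the exponents $6$ and $1/100$ in Theorems \ref{thm:below}(b) and \ref{thm:fix}. Lastly, we prove failure of the hard labels only in the setting of Proposition \ref{prop:three}. In other designs, rounding inaccurate soft labels could still give the right partition.

\section*{Supplemental Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs in Section 3.1}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
The population correlation of distinct features is $h_jh_{j'}\rho_{c_j^*c_{j'}^*}$, where $h_j^2=s_j/(1+s_j)$. If $c_j^*=c_{j'}^*$, the population version of every determinant in the statement is zero. Otherwise, choose $a\ne j$ in the community of $j$ and $b\ne j'$ in that of $j'$. The determinant then has absolute value $|h_jh_ah_{j'}h_b|(1-\rho_{c_j^*c_{j'}^*}^2)$, which is bounded away from zero. By Bernstein's inequality and a union bound, all sample correlations are within $O(\sqrt{\log(NP)/N})$ of their population values with high probability.
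\end{proof}

\section{Proofs in Section 3.2}

We first reduce $J_n$ to a profiled mixture likelihood. We then compute the largest gain from splitting one community and compare it with the cost of merging. The use of fractional moments on a finite net follows \citet{barron1991}. Hermite expansions are a standard tool for Gaussian mixtures; see \citet{wu2020}.

\subsection{Normalization and reduction}

Put
\[
T=N^{1/100},\qquad Q=NP,\qquad \gamma=\frac n{N-1}-1,\qquad h(x)=x-1-\log x\ge0 .
\]
Thus $\gamma=1/(N-1)$ for $J_N$ and $\gamma=0$ for $J_{N-1}$. Let $\delta>0$ be a small constant, fixed in each of the final proofs. Positive constants $c,C$ may depend on $K$, $B$, $\delta$ and the margins in the hypotheses. In the expressions $C\delta$ and $O(\delta)$ the constant does not depend on $\delta$. All bounds are for large $N$ and are uniform in the fitted parameters.

Let $e_l=\alpha_l^*/|\alpha_l^*|$. Multiplying a column by a nonzero number only reparametrizes $J_n$ and shifts it by a constant. We may therefore assume that
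\[
X_j=\sqrt n\,b_je_l+Z_j,\qquad b_j>0,\quad Z_j\perp e_l,\quad |Z_j|^2=n\qquad(j\in C_l).
\]
We condition on the factors and the $b_j$, and $\E$ denotes this conditional expectation. The $Z_j$ are then independent and uniform on their spheres.

Since $\log P=o(N)$, with high probability $b_j^2=s_j+o(1)$ uniformly in $j$ and $\ip{e_k}{e_l}=\rho_{kl}+o(1)$. We fix conditioning values with these properties. The linear map $e_l^\circ\mapsto e_l$ then changes all sines of angles by a factor $1+o(1)$. Also, projecting a line onto the span of the $e_l$ does not increase its angles with them. Hence $M_r$ changes only by a factor $1+o(1)$ if it is computed with the $e_l$ and with lines in any larger space.

With high probability, all sample correlations among the $X_j$ and $e_l$ are within $o(1)$ of their population values, up to the signs chosen above. All final conclusions are drawn on this event. It has two consequences. First, any set of at most $K+1$ columns has smallest singular value at least $c_0\sqrt n$, for a constant $c_0>0$. Second, whenever $\angle(\mu,e_l)\le2\delta$,
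\begin{equation}\label{eq:cone}
\dist^2(X_j,\R\mu)/n=1+s_j(1-\rho^2_{c_j^*l})+O(\delta)+o(1)\ \ge\ 1/2 .
\end{equation}
We take $\delta$ small enough that the cones of half-angle $2\delta$ about the $e_l$ are disjoint.

Embed $\R^N$ in $\R^{N+1}$, and associate with $q_2$ the vectors
\[
\mu_k=\Big(\E_{q_2}\alpha_k,\ \big\{\E_{q_2}|\alpha_k-\E_{q_2}\alpha_k|^2\big\}^{1/2}\Big)\in\R^{N+1}.
\]
Then $\E_{q_2}|X_j-\lambda\alpha_k|^2=|X_j-\lambda\mu_k|^2$, and $\mu_k\ne0$ whenever $J_n$ is finite. Define
\[
\psi_j(y,\sigma)=\sigma^{-n}\exp\Big\{\frac n2-\frac{|X_j-y|^2}{2\sigma^2}\Big\},\qquad
L_j(\mu)=\sup_{\lambda,\sigma}\psi_j(\lambda\mu,\sigma)=\Big\{\frac{\dist^2(X_j,\R\mu)}n\Big\}^{-n/2}.
\]
By \eqref{eq:cone}, there is $c_1>0$ such that, for small $\delta$ and $\angle(\mu,e_l)\le2\delta$,
\begin{equation}\label{eq:sep}
L_j(\mu)\ge e^{-c_1N}\quad(j\in C_l),\qquad L_j(\mu)\le e^{-2c_1N}\quad(j\notin C_l).
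\end{equation}
After adding a constant, the objective is
\[
J=\sum_jJ^{(j)}-\sum_lP_l\log\frac{P_l}P-\KL\big(q_2\,\|\,\mathcal N(0,\Omega)^{\otimes N}\big),\qquad
J^{(j)}=\sum_kq_{jk}\log\frac{\pi_k\psi_j(\lambda_j\mu_k,\sigma_j)}{q_{jk}} .
\]

A \emph{configuration} $\theta=(\pi,\mu_1,\dots,\mu_K)$ consists of a probability vector and $K$ nonzero vectors in $\R^{N+1}$, called components. Fix $\epsilon_0\le1/2$ with $(K+1)\epsilon_0\le c_0^2/4$ and $|X_j|^2\le n/\epsilon_0$ for all $j$. Let
\[
\ell_j(\theta)=\max_{\lambda\in\R,\ \epsilon_0\le\sigma^2\le1/\epsilon_0}\ \sum_k\pi_k\psi_j(\lambda\mu_k,\sigma),\qquad
F(\theta)=\sum_j\log\ell_j(\theta)-\sum_lP_l\log\frac{P_l}P .
\]
Taking $\lambda=0$ shows that $\ell_j\ge e^{-CN}$. Call $\theta$ \emph{regular} if $Q^{-4K}\le|\mu_k|\le2$ for all $k$.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(i)] Every point satisfies $J\le F(\theta)+CN$, where $\theta$ is its configuration. In particular $\sup J<\infty$.
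\item[(ii)] There is a deterministic set $\Theta$ of regular configurations, with $\log|\Theta|\le CN\log Q$, such that every $\theta$ has an approximation $\theta'\in\Theta$ satisfying
\[
\pi_k'\ge\frac{\max(P\pi_k,1)}{P+K},\qquad\angle(\mu_k',\mu_k)\le Q^{-3},\qquad F(\theta')\ge F(\theta)-C .
\]
\item[(iii)] Every regular $\theta$ satisfies $F(\theta)\le\sup J+CN\log Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $\lambda_j$ and $\sigma_j$ are optimal given $q$ and $q_2$. Then
\[
n\sigma_j^2=\sum_kq_{jk}|X_j-\lambda_j\mu_k|^2\le|X_j|^2 .
\]
If $\sigma_j^2\ge\epsilon_0$, Jensen's inequality gives $J^{(j)}\le\log\ell_j$. Let $\mathcal H$ be the set of remaining features. For $j\in\mathcal H$ we have $J^{(j)}\le-\frac n2\log\sigma_j^2$, and some $k(j)$ satisfies $|X_j-\lambda_j\mu_{k(j)}|^2\le n\sigma_j^2$.

By the choice of $\epsilon_0$, any $K+1$ or fewer of the vectors $\lambda_j\E_{q_2}\alpha_{k(j)}$ have smallest singular value at least $c_0\sqrt n/2$. So the $k(j)$ are distinct and $|\mathcal H|\le K$. Let $A$ be the matrix with columns $\lambda_j\alpha_{k(j)}$, $j\in\mathcal H$. Under $q_2$, we have $\E_{q_2}A^\top A\succeq(c_0^2n/4)I$, and column $j$ has total variance at most $n\sigma_j^2$. Under the prior, the rows of $A$ are i.i.d.\ centered normal. Data processing and the Gaussian maximum-entropy bound give
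\[
\KL\ge\frac N2\log\det\E_{q_2}A^\top A-\frac N2\sum_{j\in\mathcal H}\log(n\sigma_j^2)\ge-\frac N2\sum_{j\in\mathcal H}\log\sigma_j^2-CN .
\]
Since $n\le N$ and $\log\ell_j\ge-CN$, the claim follows.

(ii) Take $\pi_k'$ proportional to $\lfloor P\pi_k\rfloor+1$. Order the components by length, and reduce to $Q^4$ every ratio of consecutive lengths that exceeds $Q^4$. Rescale so that the longest component has length one, and round each component to a $Q^{-4K}$-net of the unit ball. This gives at most $e^{CN\log Q}$ configurations, all regular.

Fix $j$ and a pair $(\lambda,\sigma)$ attaining $\ell_j(\theta)$. Terms with $|\lambda\mu_k|>Q$ contribute at most $e^{-cQ^2}$. Among the other components take the longest, and choose $\lambda'$ so that its product with the loading is unchanged before rounding. Every shorter product is then either unchanged, or of length at most $Q^{-3}$ both before and after. Including the rounding, these products move by at most $3Q^{-3}$, which changes $\log\psi_j$ by at most $CQ^{-2}$. Hence $\log\ell_j(\theta')\ge\log\ell_j(\theta)-C/P$.

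(iii) Choose $(\lambda_j,\sigma_j)$ attaining $\ell_j$, and $q_{jk}\propto\pi_k\psi_j(\lambda_j\mu_k,\sigma_j)$. As in (ii), some $k$ has $|\lambda_j\mu_k|\le Q$, so $|\lambda_j|\le Q^{4K+1}$. Take $\Omega=I$. Let $q_2$ have independent normal entries with variance $Q^{-8K-3}$, centered at the first $N$ coordinates of the $\mu_k$. Dropping the last coordinates only increases $\psi_j$. The variance costs $O(1)$ in total, and $\KL\le CN\log Q$.
\end{proof}

Given a maximizer, let $\hat\theta\in\Theta$ be the approximation of its configuration. Lemma \ref{lem:reduce} gives
\begin{equation}\label{eq:opt}
F(\hat\theta)\ge F(\theta)-CN\log Q\qquad\text{for every regular }\theta .
\end{equation}
We also replace the weights $\pi$ of the maximizer by those of $\hat\theta$. This leaves $\hat q$ and $\hat q_2$ unchanged and lowers $J$ by at most $K$. So from now on $J\ge\sup J-K-1$ and $\pi_k\ge1/(P+K)$.

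\begin{lemma}\label{lem:labels}
At such a point, $|P^{-1}\sum_j\hat q_{jk}-\pi_k|\le C/\sqrt P$. Moreover, suppose that the sets $\mathcal B_j\subset[K]$ satisfy $L_j(\mu_k)\le e^{-cN}\max_{k'}L_j(\mu_{k'})$ for all $k\in\mathcal B_j$. Then
\[
\sum_j\sum_{k\in\mathcal B_j}\hat q_{jk}\le C/N .
\]
\end{lemma}

\begin{proof}
Replacing $\pi$ by the column means $\bar q$ of $\hat q$ raises $J$ by $P\,\KL(\bar q\|\pi)$. The first claim follows from Pinsker's inequality.

Let $D_j$ be the supremum of $J^{(j)}$ over $(q_{j\cdot},\lambda_j,\sigma_j)$. Then $\sum_j(D_j-J^{(j)})\le K+1$, and
\[
e^{D_j}=\sup_{\lambda,\sigma}\sum_k\pi_k\psi_j(\lambda\mu_k,\sigma)\ge\frac{\max_kL_j(\mu_k)}{P+K}.
\]
By Jensen's inequality,
\[
J^{(j)}+\frac{cN}2\sum_{k\in\mathcal B_j}\hat q_{jk}\le\log\Big\{e^{D_j}+e^{-cN/2}\max_kL_j(\mu_k)\Big\}\le D_j+(P+K)e^{-cN/2}.
\]
Sum over $j$ and use $\log P=o(N)$.
\end{proof}

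\subsection{The gain from splitting one community}

Fix $\theta\in\Theta$ and a community $l$. Component $k$ is \emph{attached} to $l$ if $\sqrt n\sin\angle(\mu_k,e_l)\le T^2$. Community $l$ is \emph{covered} if some component is within angle $\delta$ of $e_l$. Let $a_l$ be the total weight of the components attached to $l$. Let $r_l$ be their number minus one, with $r_l=0$ if there are none.

Choose a $K$-dimensional subspace of $\R^N\cap e_l^\perp$ containing the projections of all components onto $\R^N\cap e_l^\perp$. For $j\in C_l$, let $z$ be the projection of $Z_j$ onto this subspace, and write $b=b_j$. For a component at angle $\vartheta$ from $e_l$, direct calculation gives
\begin{equation}\label{eq:dist}
\dist^2(X_j,\R\mu)=n-\zeta^2+(\sqrt n\,b\sin\vartheta-\zeta\cos\vartheta)^2 .
\end{equation}
Here $\mu$ is proportional to $e_l\cos\vartheta+u\sin\vartheta$ for a unit vector $u\perp e_l$, and $\zeta=\ip{Z_j}{u}$ satisfies $|\zeta|\le|z|$.

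Suppose some component is attached to $l$. Index the attached components by $0,\dots,r$, where $r=r_l$, so that $p_0$ is the largest of the weights $p_k=\pi_k/a_l$. Delete their last coordinates, which only increases $\psi_j$. After a common rescaling they take the form
\[
d_k(e_l+t_k/\sqrt n),\qquad d_0=1,\quad t_k\perp e_l .
\]
Let $g$ be the logarithm of the supremum over $(\lambda,\sigma)$ of the mixture of these components with weights $p_k$.

The scales $d_k$ matter because one loading is shared by all components. Put $\eta=T^5/N$. Call $k$ \emph{on scale} if $|d_k-1|\le\eta$, and set $\tau_k=d_kt_k$ in that case and $\tau_k=t_k$ otherwise. Then $|t_k|\le2|\tau_k|$ and $\tau_{\max}=\max_k|\tau_k|\le3T^2$. Define
\[
A_k=b\ip z{\tau_k}-\frac{b^2|\tau_k|^2}2,\qquad W=\sum_kp_ke^{A_k},\qquad \nu_i=\sum_kp_k\tau_k^{\otimes i},\qquad v=\sum_kp_k|\tau_k|^2 .
\]
The next lemma shows that refitting $\lambda_j$ and $\sigma_j$ has only a second-order effect.

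\begin{lemma}\label{lem:point}
Let $\Lambda=1+|z|+\tau_{\max}$ and $H=\min(1,|W-1|)+|\nu_1|+v$. If $|z|\le T$, then $g\le\log W+\mathcal E$, where
\[
0\le\mathcal E\le\frac{CT^{10}}N\qquad\text{and}\qquad\mathcal E\le\frac CN\big\{\Lambda^6H^2+T^{10}\,1(\Lambda^2H\ge c)\big\}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\sqrt n\,b\kappa$, $\xi=\sigma^{-2}$ and $y_k=\kappa d_k-1$. The logarithm of $\psi_j$ at component $k$ is $-\frac n2h(\xi)+\xi Y_k$, where
\[
Y_k=b\ip z{\kappa d_kt_k}-\tfrac12b^2|\kappa d_kt_k|^2-\tfrac12nb^2y_k^2 .
\]
With $w_k\propto p_ke^{\xi Y_k}$, the logarithm of the mixture equals
\begin{equation}\label{eq:gibbs}
-\tfrac n2h(\xi)+\xi\ip wY-\KL(w\|p).
\end{equation}
Put $\bar w_k=p_ke^{A_k}/W$. We use two elementary facts:
\begin{align}
\ip wA-\KL(w\|p)&=\log W-\KL(w\|\bar w),\label{eq:tilt}\\
\sup_{\xi>0}\{-\tfrac n2h(\xi)+\xi x\}&=-\tfrac n2\log(1-2x/n)\le x+2x^2/n\qquad(|x|\le n/4).\label{eq:xi}
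\end{align}

Let $B_k=b\ip z{\tau_k}-b^2|\tau_k|^2$, so that $|A_k|,|B_k|\le CT^4$. The tangent-line bound for a concave quadratic gives
\[
Y_k\le A_k-\tfrac12nb^2y_k^2+\begin{cases}y_0B_k,&k\text{ on scale},\\ y_kB_k,&\text{otherwise}.\end{cases}
\]
On scale we have $|y_0|\le2|y_k|+2\eta$. So in both cases $Y_k\le A_k+CT^9/N$, and \eqref{eq:gibbs} is at most
\begin{equation}\label{eq:crude}
\log W-\KL(w\|\bar w)+T^{10}/N .
\end{equation}

Suppose now that $\bar w_0\ge p_0/2$, so that $\bar w_0\ge1/(2K)$. If $w_0<1/(4K)$, then $\KL(w\|\bar w)\ge c$ and \eqref{eq:crude} is at most $\log W$. If $w_0\ge1/(4K)$, we claim that
\begin{equation}\label{eq:fine}
\ip wY\le\ip wA+C\ip wB^2/N .
\end{equation}
When $|y_0|>\eta/4$, we have $Y_0\le A_0-cT^{10}/N$, and hence $\ip wY\le\ip wA$. When $|y_0|\le\eta/4$, a component that is not on scale has $|y_k|\ge\eta/2$, and so $(y_k-y_0)B_k\le\frac12nb^2y_k^2$. Therefore
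\[
\ip wY\le\ip wA+y_0\ip wB-\tfrac12w_0nb^2y_0^2,
\]
and maximizing over $y_0$ proves \eqref{eq:fine}.

By \eqref{eq:tilt}, \eqref{eq:xi} and \eqref{eq:fine}, the expression \eqref{eq:gibbs} is then at most
\[
\log W-\KL(w\|\bar w)+C(\ip wA^2+\ip wB^2)/N .
\]
Pinsker's inequality gives $\ip wA^2\le2\ip{\bar w}A^2+CT^8\KL(w\|\bar w)$, and likewise for $B$. Since $T^8=o(N)$, the divergence terms can be dropped. In all cases, then, $g\le\log W+\mathcal E$ with
\[
\mathcal E=\frac CN\big(\ip{\bar w}A^2+\ip{\bar w}B^2\big)+\frac{T^{10}}N\,1(\bar w_0<p_0/2)\le\frac{CT^{10}}N .
\]

It remains to prove the second bound. It is immediate if $|W-1|\ge1/2$, so assume $|W-1|<1/2$. We have $|A_k|,|B_k|\le C\Lambda|\tau_k|$ and $|\ip pA|,|\ip pB|\le C\Lambda H$. The numbers $p_k(e^{A_k}-1-A_k)$ are nonnegative and sum to $W-1-\ip pA$. Hence
\[
|\bar w_k-p_k|\le2p_k|e^{A_k}-1|+2|W-1|\le2p_k|A_k|+C\Lambda H .
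\]
This gives $|\ip{\bar w}A|,|\ip{\bar w}B|\le C\Lambda^3H$. Finally, $\bar w_0<p_0/2$ forces $e^{A_0}<3/4$, while $A_0^2\le C\Lambda^2v$ because $p_0\ge1/K$. So in that case $\Lambda^2H\ge c$.
\end{proof}

Let $S_i=\sum_{j\in C_l}b_j^{2i}$. Let $\Pi$ be the projection onto an $r$-dimensional subspace that contains all differences $\tau_k-\tau_0$. Define
\[
G_l=\frac{\gamma^2S_1^2}{4S_2},\qquad v_*=\frac{\gamma S_1}{S_2},\qquad\Delta=|\nu_1|^2+|\nu_2-v_*\Pi|^2+|\nu_3|^2 .
\]
For $n=N$ we have $\max_lG_l=(1+o(1))\Peff/(4N^2)$ and $v_*\asymp1/N$. For $n=N-1$ we have $G_l=0$.

\begin{lemma}\label{lem:moment}
Let $\beta\to0$ with $\beta\ge1/N$, and put
\[
\Psi_l=\sum_{j\in C_l}\beta^{-1}\log\E\,\ell_j^\beta-P_l\log(a_l+e^{-T}).
\]
\begin{enumerate}
\item[(i)] We have $\Psi_l\le(r_lG_l-cP_l\Delta)_++o(\gamma^2P_l)+CP_le^{-T}$. The first term is absent if no component is attached, and the second is absent if $\gamma=0$.
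\item[(ii)] Suppose a component is attached, $n=N$, $\beta=1/N$, $\Delta\le N^{-2}$ and $\tau_{\max}\le1$. Then $\Psi_l\le r_lG_l-cP_l\Delta+CP_lN^{-3}$.
\item[(iii)] If $l$ is not covered, then for every $j\in C_l$,
\[
\beta^{-1}\log\E\,\ell_j^\beta\le-(1-o(1))\frac N2\min_k\log\{1+s_j\sin^2\angle(\mu_k,e_l)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the law of $z$.} The density of $z$ is
\[
(1+O(1/N))(2\pi)^{-K/2}(1-|z|^2/n)_+^{(N-K-3)/2}.
\]
It is at most $Ce^{-|z|^2/3}$. On $|z|\le T^3$, its ratio to the standard normal density is $1+O((1+|z|)^4/N)$.

The $2i$-th moment of a coordinate of $z$ is $(2i-1)!!\,n^i/\{(N-1)(N+1)\cdots(N+2i-3)\}$. Hence $\E e^{\ip zt}\le e^{(1+\gamma)|t|^2/2}$, and
\begin{equation}\label{eq:mean}
\E W-1\le(1+C\gamma\tau_{\max}^2)\,\gamma b^2v/2 .
\end{equation}
By \eqref{eq:dist}, $\ell_j\le(1-|z|^2/n)^{-n/2}$. For $\beta\le1/4$ this yields
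\begin{equation}\label{eq:tail}
\E[\ell_j^\beta;\,|z|>t]\le Ce^{-t^2/8}.
\end{equation}

\emph{Step 2: proof of (iii).} On $|z|\le\beta^{1/4}\sqrt N$, formula \eqref{eq:dist} bounds $\log\ell_j$ by the right side of (iii), which lies between $-CN$ and $-cN$. By \eqref{eq:tail}, the complement contributes at most $Ce^{-\sqrt\beta N/16}$ times the resulting bound on $\ell_j^\beta$. Since $\beta^{-1}e^{-\sqrt\beta N/16}\to0$, part (iii) follows.

\emph{Step 3: a bound for one feature.} On $|z|\le T$, formula \eqref{eq:dist} gives $L_j(\mu_k)\le e^{-cT^4}$ for every unattached component. With \eqref{eq:tail}, this proves (i) when no component is attached. Otherwise Lemma \ref{lem:point} gives, on $|z|\le T$,
\[
\ell_j\le(a_l+e^{-T})(We^{\mathcal E}+e^{-T}).
\]
Put $f(x)=\{\max(x,1/16)^\beta-1\}/\beta$ and $\phi(x)=x-1-f(x)$. Uniformly in $\beta\le1/4$ and $x\ge0$, we have $f(x)\ge-\log16$ and
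\begin{equation}\label{eq:phi}
\phi(x)\ge c\min\{|x-1|,|x-1|^2\},\qquad\phi(x)\ge\tfrac{1-\beta}2(x-1)^2-C|x-1|^3 .
\end{equation}
Any nonnegative random variable $V$ satisfies $\beta^{-1}\log\E V^\beta\le\E f(V)$. Apply this to $V=\ell_j/(a_l+e^{-T})$, using \eqref{eq:tail} on $|z|>T$. The contribution of feature $j$ to $\Psi_l$ is then at most
\begin{equation}\label{eq:one}
\E W-1-\E\phi(W)+C\,\E[(1+W)^\beta\mathcal E;\,|z|\le T]+Ce^{-T}.
\end{equation}

Let $\E_0$ denote expectation for standard normal $z$. The Hermite component of $W$ of degree $i$ has squared norm $b^{2i}|\nu_i|^2/i!$. Let $W_3$ be the sum of the components of degrees $1,2,3$, and put
\[
R_j^2=\E_0W_3^2=\sum_{i=1}^3\frac{b_j^{2i}|\nu_i|^2}{i!}.
\]
Then $|\nu_1|+v\le CR_j$, and the $R_j$ for $j\in C_l$ are within constant factors of one another. Since $(I-\Pi)\tau_k$ does not depend on $k$, we have $v=\mathrm{Tr}(\Pi\nu_2)+|(I-\Pi)\nu_1|^2$. Completing the square gives
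\begin{align}
\sum_{j\in C_l}\frac{\gamma b_j^2v-R_j^2}2&\le rG_l-\frac{(1-\gamma)S_1}2|\nu_1|^2-\frac{S_2}4|\nu_2-v_*\Pi|^2-\frac{S_3}{12}|\nu_3|^2\notag\\
&\le rG_l-cP_l\Delta .\label{eq:square}
\end{align}

\emph{Step 4: proof of (i).} For all sufficiently small $|t|$ and all $x\ge0$,
\[
\phi(x)\ge t(x-1)-\frac{t^2}{2(1-\beta)}-C|t|^3 .
\]
Indeed, the first bound in \eqref{eq:phi} suffices unless $|x-1|\le C|t|$, and in that case the second applies.

Put $x_j=\min(R_j,T^{-10})$ and $t=x_jW_3/R_j$, with $t=0$ if $R_j=0$. Then $|t|\le Cx_j(1+|z|)^3$, which is $o(1)$ on $|z|\le T^3$. Integrate the last display, with $x=W$, over this ball. The product of $W$ and the normal density is a normal mixture with centers of length at most $CT^2$, so the complement of the ball contributes at most $e^{-cT^6}$ to each term on the right. Using $\E_0[t(W-1)]=x_jR_j\ge x_j^2$ and the density ratio, we obtain
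\[
\E\phi(W)\ge(1/2-o(1))\,x_j^2-e^{-T^2}.
\]

Since $R_j\le CT^6$, we have $R_j\le CT^{16}x_j$. Therefore
\[
\E H^2\le C\{\E\phi(W)+R_j^2\}\le CT^{32}\,\E\phi(W)+e^{-T}.
\]
On $|z|\le T$, Lemma \ref{lem:point} gives both $\mathcal E\le CT^{18}H^2/N$ and $\mathcal E\le CT^{10}/N$. Also $(1+W)^\beta\le C\{1+\phi(W)\}$. The term involving $\mathcal E$ in \eqref{eq:one} is thus at most $CT^{50}N^{-1}\E\phi(W)+e^{-T}$. By \eqref{eq:mean} and $T^{50}=N^{1/2}$, the whole of \eqref{eq:one} is at most
\[
(1+o(1))\,\gamma b_j^2v/2-(1-o(1))\,x_j^2/2+Ce^{-T}.
\]

If the first two terms have a nonpositive sum for every $j$, as they do when $\gamma=0$, then (i) holds. Otherwise some $j$ has $x_j^2\le C\gamma v\le CT^4/N$. This forces $x_j=R_j$, and then $R_j^2\le C\gamma R_j$. So $v$ and all the $R_j$ are $O(\gamma)$, and (i) follows from \eqref{eq:square}.

\emph{Step 5: proof of (ii).} Here $|\nu_1|+v\le C/N$ and $R_j\le C/N$. Taylor's formula gives
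\[
|W-1|\le|\ip pA|+\sum_kp_kA_k^2e^{|A_k|}\le Ce^{C|z|}/N ,
\]
and the same bound holds for $H$. Bounding the indicator in Lemma \ref{lem:point} by $C(\Lambda^2H)^3$ shows that $\mathcal E\le Ce^{C|z|}N^{-3}$. By \eqref{eq:phi} and the density ratio,
\[
\E\phi(W)\ge\tfrac12\E_0(W-1)^2-CN^{-3}\ge\tfrac12R_j^2-CN^{-3}.
\]
Now combine \eqref{eq:mean}, \eqref{eq:one} and \eqref{eq:square}.
\end{proof}

The next lemma shows that the gain $rG_l$ is attained.

\begin{lemma}\label{lem:simplex}
Let $n=N$, $l\in[K]$ and $1\le r<K$. There are vectors $\mu_0^\#,\dots,\mu_r^\#$, determined by the conditioning variables, with lengths in $[1,2]$ and within angle $C/N$ of $e_l$, such that with high probability
\[
\sum_{j\in C_l}\log\Big\{\frac1{r+1}\sum_{k=0}^r\psi_j(\sqrt n\,b_j\mu_k^\#,1)\Big\}\ge rG_l-\frac{CP}{N^3}-\sqrt{\frac PN}.
\]
\end{lemma}

\begin{proof}
Take $\mu_k^\#=e_l+\tau_k/\sqrt n$, where the $\tau_k$ form a centered regular simplex in $\R^N\cap e_l^\perp$ with $|\tau_k|^2=rv_*$. With equal weights, $\nu_1=0$ and $\nu_2=v_*\Pi$. The expression in braces is $W$, and Jensen's inequality gives $W\ge e^{-b^2v/2}\ge1/2$.

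The second and fourth moments in Step 1 above give $\E W-1\ge\gamma b^2rv_*/2-CN^{-3}$. As in Step 5, $|W-1|\le Ce^{C|z|}/N$. Since $|\nu_i|^2\le(rv_*)^i$,
\[
\E(W-1)^2=\sum_{i\ge1}\frac{b^{2i}|\nu_i|^2}{i!}+O(N^{-3})=\frac{b^4rv_*^2}2+O(N^{-3}).
\]
Expanding the logarithm,
\[
\E\log W\ge\frac{\gamma b^2rv_*}2-\frac{b^4rv_*^2}4-\frac C{N^3}.
\]
The main terms sum over $C_l$ to $rG_l$. The sum of the logarithms has variance at most $CP/N^2$, and Chebyshev's inequality completes the proof.
\end{proof}

A very uneven split can attain the gain $rG_l$ to first order while misplacing almost no label mass. The third moment in $\Delta$ is what rules this out. The next lemma extends the identity between the kurtosis and the squared skewness of a two-point distribution.

\begin{lemma}\label{lem:skew}
Let $n=N$ and $r\ge1$. If $N^2\Delta$ is sufficiently small, then
\[
N\tau_{\max}^2+\max_kp_k^{-1}\le C(1+N^3\Delta).
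\]
\end{lemma}

\begin{proof}
Regard $u_k=\Pi\tau_k/\sqrt{v_*}$ as a vector in $\R^r$. Let $V$ be the square matrix with rows $\sqrt{p_k}\,(1,u_k^\top)$, $0\le k\le r$. Then $|V^\top V-I|\le CN\sqrt\Delta$, so the squared singular values of $V$ lie in $[1/2,2]$. In particular every row satisfies $p_k(1+|u_k|^2)\ge1/2$.

Let $y_k=\sqrt{p_k}\,(1+|u_k|^2)$. The entries of $V^\top y$ are sums of moments of the $u_k$ of order at most three. Hence
\[
|y|^2\le2|V^\top y|^2\le C(1+|\nu_3|^2/v_*^3)\le C(1+N^3\Delta).
\]
On the other hand, $y_k^2\ge(1+|u_k|^2)/2\ge1/(4p_k)$. It remains to note that $|\tau_k|^2\le v_*|u_k|^2+|\nu_1|^2$.
\end{proof}

\subsection{Splitting against merging}

Fix a sequence $\beta$ as in Lemma \ref{lem:moment}. Apply Markov's inequality to $\prod_{j\in C_l}\ell_j^\beta$ and take a union bound. With high probability, for all $\theta\in\Theta$ and all $l$,
\begin{equation}\label{eq:uniform}
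\sum_{j\in C_l}\log\ell_j(\theta)\le\sum_{j\in C_l}\beta^{-1}\log\E\,\ell_j(\theta)^\beta+\frac{CN\log Q}\beta .
\end{equation}
Let $P_{\mathrm{unc}}$ be the total size of the uncovered communities, and put
\[
U(\theta)=\sum_{l\text{ uncovered}}\ \sum_{j\in C_l}\min_k\log\{1+s_j\sin^2\angle(\mu_k,e_l)\}.
\]

\begin{lemma}\label{lem:global}
Let $\mathcal R=o(\gamma^2P)+CPe^{-T}+CN\beta^{-1}\log Q$. With high probability, every $\theta\in\Theta$ satisfies
\[
F(\theta)\le\sum_lr_lG_l-(1-o(1))\frac N2U(\theta)-\sum_{l\text{ covered}}P_l\,h\Big(\frac{a_l+e^{-T}}{P_l/P}\Big)+\mathcal R .
\]
Moreover, $U(\theta)\ge cP_{\mathrm{unc}}$ and $U(\theta)\ge(1-C\delta)M_{r(\theta)}$, where $r(\theta)=\sum_lr_l$.
\end{lemma}

\begin{proof}
The bound $U\ge cP_{\mathrm{unc}}$ follows from the definition of a covered community. In \eqref{eq:uniform}, use Lemma \ref{lem:moment}(i) for the covered communities and Lemma \ref{lem:moment}(iii) for the others. Since $\log x=x-1-h(x)$ and $\sum_la_l\le1$,
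\[
\sum_{l\text{ covered}}P_l\log\frac{a_l+e^{-T}}{P_l/P}\le P_{\mathrm{unc}}+KPe^{-T}-\sum_{l\text{ covered}}P_l\,h\Big(\frac{a_l+e^{-T}}{P_l/P}\Big).
\]
The term $P_{\mathrm{unc}}$ and the terms $P_l\log(P/P_l)$ of the uncovered communities add up to at most $P_{\mathrm{unc}}(1+\log P)=o(NU)$. This proves the bound on $F$.

Now move each component that lies within angle $\delta$ of some $e_l$ onto $e_l$. At most $K-r(\theta)$ distinct lines remain, and covered communities have zero cost. An uncovered community is at an angle bounded below, uniformly in $\delta$, from every moved component. Its cost therefore changes by a factor $1+O(\delta)$. This proves the last bound.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:above} and \ref{thm:fix}]
Under Theorem \ref{thm:above}, $P\le CN^3m$. Hence
\[
\log Q=o(m),\qquad\gamma^2P\le CNm,\qquad Pe^{-T}\le m .
\]
These three bounds also hold under Theorem \ref{thm:fix}. Taking $\beta=\max\{1/N,(m^{-1}\log Q)^{1/2}\}$ gives $\mathcal R=o(Nm)$.

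In both theorems there is $\varepsilon>0$ with $\max_lG_l\le(1-\varepsilon)NM/2$. For small $\delta$, Lemma \ref{lem:global} gives
\[
\sum_lr_lG_l\le(1-\varepsilon)\frac N2M_{r(\theta)}\le\Big(1-\frac\varepsilon2\Big)\frac N2U(\theta).
\]
So $F(\theta)\le-cNm$ for every $\theta\in\Theta$ that leaves a community uncovered.

The true configuration, with $\pi_l=P_l/P$ and $\mu_l=e_l$, has $F\ge0$ because $\psi_j(\sqrt n\,b_je_{c_j^*},1)=1$. By \eqref{eq:opt}, $F(\hat\theta)\ge-o(Nm)$. Thus $\hat\theta$ covers all $K$ communities. After relabelling, the maximizer satisfies $\angle(\mu_l,e_l)\le2\delta$ for every $l$. Now use \eqref{eq:sep} and Lemma \ref{lem:labels} with $\mathcal B_j=[K]\setminus\{c_j^*\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}(a)]
Let $r^*$ attain the minimum defining $M$, and let $l^*$ maximize $G_l$. Then $P_{l^*}\ge cP$ and $M_{r^*}\le CP/N^3$. Choose $K-r^*$ unit vectors in the span of the $e_l$ whose cost is $(1+o(1))M_{r^*}$. Assign each community to the nearest of their lines, and give each line the total share of the communities assigned to it.

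The line of community $l^*$ is within angle $o(1)$ of $e_{l^*}$. Replace it by the $r^*+1$ vectors of Lemma \ref{lem:simplex}, dividing its weight equally. Any other community assigned to this line has size $O(M_{r^*})=o(P)$. Reassign it to $\mu_0^\#$, which changes its cost by a factor $1+o(1)$. The resulting configuration $\theta$ is regular, and each community $l\ne l^*$ has a component of weight at least $P_l/P$.

For $j\notin C_{l^*}$, let $\mu$ be its assigned component, and let $\vartheta_j,\zeta_j$ be as in \eqref{eq:dist}. With high probability $\zeta_j^2\le n/2$ for all these $j$, so the variance attaining $L_j(\mu)$ is admissible in $\ell_j$. By \eqref{eq:dist} and concavity of the logarithm,
\[
\log L_j(\mu)\ge-\frac n2\log(1+b_j^2\sin^2\vartheta_j)+\frac{\sqrt n\,b_j\sin\vartheta_j\cos\vartheta_j}{1+b_j^2\sin^2\vartheta_j}\,\zeta_j .
\]
The last terms are independent and centered, with total variance at most $CNM_{r^*}\le CP/N^2$. Together with Lemma \ref{lem:simplex} and \eqref{eq:opt}, this shows that with high probability
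\begin{equation}\label{eq:lower}
F(\hat\theta)\ge r^*G_{l^*}-\frac N2M_{r^*}-o(P/N^2)\ge cP/N^2 .
\end{equation}
Here we used $N\log Q=o(P/N^2)$, which follows from $P/(N^3\log N)\to\infty$.

Let $\beta\to0$ slowly enough that $\mathcal R=o(P/N^2)$. Compare \eqref{eq:lower} with Lemma \ref{lem:global}, noting that $G_l\le CP_l/N^2$. It follows that, for $\hat\theta$ and some community $l$,
\begin{equation}\label{eq:struct}
r_l\ge1,\qquad P_l\ge cP,\qquad a_l=P_l/P+o(1),\qquad P_{\mathrm{unc}}\le CP/N^3 .
\end{equation}
So two components are attached to $l$. Deleting the last coordinate does not increase an angle with $e_l$, so two fitted factors are within angle $N^{-2/5}$ of $e_l$. The $K$ cones of half-angle $\delta$ about the true factors are disjoint, and one contains two fitted factors. Hence another contains none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}(b)]
Take $l$ from \eqref{eq:struct}, and write $r=r_l$. Let $p_k$, $\tau_{\max}$ and $\Delta$ refer to the components of $\hat\theta$ attached to $l$. Form $\theta^\#$ by replacing these components with the vectors of Lemma \ref{lem:simplex}, each with weight $a_l/(r+1)$. That lemma holds simultaneously for the finitely many pairs $(l,r)$. We compare $\theta^\#$ with $\hat\theta$ on three groups of features.

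\emph{Other covered communities.} By \eqref{eq:cone} and \eqref{eq:sep}, such a feature has $\ell_j(\hat\theta)\ge e^{-c_1N}/(P+K)$, while the replaced components contribute at most $e^{-2c_1N}$. The total loss in $F$ from these features is $o(1)$.

\emph{Uncovered communities.} Let $\ell_j^-$ be defined as $\ell_j(\hat\theta)$, but with the replaced components omitted. Then
\[
\ell_j(\hat\theta)\le\ell_j^-+a_l\max_{k\text{ attached}}L_j(\mu_k),\qquad
\ell_j(\theta^\#)\ge\max\Big\{\ell_j^-,\ \frac{a_l}KL_j(\mu_0^\#)\Big\}.
\]
By \eqref{eq:cone}, $\log L_j$ is a $CN$-Lipschitz function of the direction near $e_l$. After deleting last coordinates, the attached components are within angle $C(\tau_{\max}/\sqrt N+1/N)$ of $\mu_0^\#$. Each of these features therefore loses at most $C(1+\sqrt N\tau_{\max})$. By \eqref{eq:struct} there are at most $CP/N^3$ of them.

\emph{Community $l$.} Since $P\ge N^6$, each of $N^2\log Q$, $\sqrt{P/N}$ and $Pe^{-T}$ is $O(P/N^3)$. Lemma \ref{lem:simplex} and inequality \eqref{eq:uniform}, now with $\beta=1/N$, give
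\[
\sum_{j\in C_l}\{\log\ell_j(\theta^\#)-\log\ell_j(\hat\theta)\}\ge rG_l-\Psi_l-CP/N^3 .
\]

The configuration $\theta^\#$ is regular. Adding the three comparisons and using \eqref{eq:opt}, we get
\begin{equation}\label{eq:key}
\Psi_l\ge rG_l-\frac{CP}{N^3}\big(1+\sqrt N\tau_{\max}\big).
\end{equation}
We use this inequality twice. First, $\tau_{\max}\le3T^2$, so its right side is $rG_l-o(P/N^2)$. Since $G_l\ge cP/N^2$, Lemma \ref{lem:moment}(i) gives $N^2\Delta=o(1)$. Lemma \ref{lem:skew} then gives $\tau_{\max}=o(1)$.

Second, the hypotheses of Lemma \ref{lem:moment}(ii) now hold. Combining it with \eqref{eq:key} and Lemma \ref{lem:skew},
\[
N^3\Delta\le C\big(1+\sqrt N\tau_{\max}\big)\le C\sqrt{1+N^3\Delta}.
\]
Hence $N^3\Delta\le C$. By Lemma \ref{lem:skew}, every attached component has weight $\pi_k=a_lp_k\ge c$.

By Lemma \ref{lem:labels}, each attached component carries label mass $\sum_j\hat q_{jk}\ge cP$. By the same lemma and \eqref{eq:sep}, the other covered communities supply $O(1/N)$ of this mass. The uncovered communities supply $O(P/N^3)$. So $C_l$ places mass at least $cP/2$ on each of two labels. Under any permutation one of these labels is wrong, and $\err(\hat q)\ge c/2$.
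\end{proof}

\section{Proofs in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Here $\Peff=P_1$ and $M_2\asymp P$. Since $M_1=O(P_3)=o(P)$, the two lines attaining $M_1$ are within angle $o(1)$ of $e_1^\circ$ and $e_2^\circ$. Hence
\[
M=M_1\sim P_3\log\{1+s(1-\rho_{23}^2)\},\qquad\frac{\Peff}{2N^3M}\sim\frac{m_*}{P_3}.
\]
Since $m_*/\log N\to\infty$, the first claim follows from Theorem \ref{thm:above}.

For the second claim, \eqref{eq:struct} shows that communities 1 and 2 are covered. It also shows that two of the three components are attached to one community $l\in\{1,2\}$. By \eqref{eq:lower} and Lemma \ref{lem:global},
\[
G_l-(1-C\delta)\frac N2M_1\ge G_1-\frac N2M_1-o(P/N^2).
\]
As $NM_1/2\le G_1$, this gives $G_l\ge(1-C\delta-o(1))G_1$. But $G_2\sim G_1/2$, so $l=1$ when $\delta$ is small.

Thus two components of the maximizer are within angle $2\delta$ of $e_1$, and the third is within angle $2\delta$ of $e_2$. By \eqref{eq:cone} and $|\rho_{23}|>|\rho_{13}|$, for small $\delta$ and every $j\in C_2\cup C_3$, the value of $L_j$ at the third component exceeds its value at the other two by a factor $e^{cN}$. By Lemma \ref{lem:labels}, these features place total mass $O(1/N)$ on the other two labels. They therefore all receive the same hard label.
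\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{barron1991}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.

\bibitem[Bing et al.(2023)]{bing2023}
Bing, X., Bunea, F. and Wegkamp, M. (2023). Detecting approximate replicate components of a high-dimensional random vector with latent structure. \emph{Bernoulli} 29. arXiv:2010.02288.

\bibitem[Bunea et al.(2020)]{bunea2020}
Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Annals of Statistics} 48, 111--137.

\bibitem[Fortunato and Barth\'elemy(2007)]{fortunato2007}
Fortunato, S. and Barth\'elemy, M. (2007). Resolution limit in community detection. \emph{Proceedings of the National Academy of Sciences} 104, 36--41.

\bibitem[Ghorbani et al.(2019)]{ghorbani2019}
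Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. \emph{International Conference on Machine Learning}. arXiv:1802.00568.

\bibitem[Li et al.(2024)]{li2024}
Li, X., Zhao, Y., Pan, Q. and Hao, N. (2024). Community detection with heterogeneous block covariance model. arXiv:2412.03780.

\bibitem[Liu et al.(2026)]{liu2026}
Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

\bibitem[Neyman and Scott(1948)]{neyman1948}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

\bibitem[Papamichalis and Ruane(2026)]{papamichalis2026}
Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.

\bibitem[Patterson and Thompson(1971)]{patterson1971}
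Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. \emph{Biometrika} 58, 545--554.

\bibitem[Peixoto(2013)]{peixoto2013}
Peixoto, T. P. (2013). Parsimonious module inference in large networks. \emph{Physical Review Letters} 110, 148701.

\bibitem[Rose et al.(1990)]{rose1990}
Rose, K., Gurewitz, E. and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. \emph{Physical Review Letters} 65, 945--948.

\bibitem[Serov et al.(2026)]{serov2026}
Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

\bibitem[Wu and Yang(2020)]{wu2020}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\end{thebibliography}

\end{document}
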